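# A Short Proof of the AL-1 Generalization Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Explanation-based generalization (EBG) compresses one successful computation into a reusable rule. Laird and Gamble extended it to typed term-rewriting systems. Their main theorem states that their algorithm, AL-1, finds the most general configuration that subsumes the example and can be rewritten along the same path.

We give a short, self-contained proof. A three-line recursion, the *overlay*, converts any competing computation into one shaped like the example, and a single loop invariant then yields termination, correctness, and maximality together. The proof needs no lattice of terms. It covers non-linear rules and rules that introduce new variables, and it does not require the example to be ground.

## Introduction

A program that has solved a problem can learn by asking which features of the problem its solution used. Suppose that the rule ⟨((*plus* 0) y), y⟩ has rewritten (*succ* ((*plus* 0) 0)) to (*succ* 0). Neither *succ* nor the last 0 played any part, so the same step rewrites (x ((*plus* 0) y)) to (x y). EBG [7, 8] draws such conclusions mechanically. Bhatnagar [1] proved an EBG algorithm correct in the setting of resolution, and Tate, Stepp, and Lerner [14] later treated proof generalization categorically.

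Laird and Gamble [4] formulated EBG for term-rewriting systems as the algorithm AL-1 and characterized its output in their Theorem 39. Their proof has three stages:

- They construct a subsumption lattice of typed terms.
- They prove that two subroutines, *Expand* and *Stretch*, return most general results.
- They carry out an induction with a four-part hypothesis, reconciling two substitutions by case analysis on variables.

Some verifications are left to the reader, and maximality is inferred in one sentence from the generality of the individual steps. Example 5 below shows that this inference needs a further argument when rules introduce variables, as they may in [4]. We know of no other proof of the theorem, although we have not had access to the full texts of the related conference papers [5, 6].

Our proof replaces the three stages by ordinary unification, one lemma about overlays, and an invariant with one substitution. Most of the ingredients are classical. Reading productions as many-sorted function symbols comes from initial algebra semantics [2], and Lemma 3 is Robinson's unification argument [13]. The treatment of a rewriting step is the usual lifting argument for narrowing, due to Hullot [3]. His lemma assumes a normalized substitution, which excludes rewriting below a variable. Functionally reflexive axioms in paramodulation [12] and generators for left-linear constructor systems [11] address that restriction, as *Stretch* does.

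The overlay is the anti-unification recursion of Plotkin [9] and Reynolds [10], with a different treatment of disagreements. Our contribution is this variation and its use to prove maximality. None of the cited results is assumed.

We first recall the languages and rewriting systems of [4], then introduce the overlay, and finally state the algorithm and prove the theorem.

## Typed-Term Languages

**Definition 1** A *typed-term grammar* is an unambiguous context-free grammar without useless symbols. Its non-terminals are called *types*, and each is either *general* or *special*. The start symbol G⁰ is general. Each general type G has its own infinite supply of terminals x, called *variables*, with productions G → x. Variables occur in no other productions. (The further conditions imposed in [4] will not be needed.) ∎

A *term of type N* is a string generated from N. We identify it with its unique parse tree with root N. Thus a term is either a variable or has the form h(t₁, …, tₖ), where the *head* h is a production and the tⱼ are the subtrees at the non-terminals of h. A unit production N → N′ is a head like any other. In particular, terms with the same head have arguments of the same types.

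A *location* is the sequence of child numbers leading to a node of the parse tree; the root has location ε. We write Ω(t) for the set of locations of non-terminal nodes of t, and t[ω] for the subterm at ω. Replacing that subterm by a term e of the same type gives t[ω ← e].

A *substitution* maps variables to terms of the same type and moves only finitely many variables. By unambiguity, substituting in a string and substituting in its parse tree give the same term. For terms of one type, s ⊒ t (s *subsumes* t) means that σ(s) = t for some substitution σ. Similarly, (s, s′) ⊒ (t, t′) means that one substitution maps s to t and s′ to t′.

**Example 2** [AP] The applicative language of [4] has a general type E and a special type *App*:

$$E \to \mathit{App} \mid 0 \mid \mathit{succ} \mid \mathit{plus} \mid x \mid y \mid \cdots, \qquad \mathit{App} \to (\ E\ E\ ).$$

Terminals count when children are numbered, so in (*succ* 0) the subterm 0 has location 1·3. ∎

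We write *mgu*(s, t) for the output of the usual unification algorithm, which is recalled in the next proof.

**Lemma 3** Let s and t be unifiable terms of the same type. Then θ = *mgu*(s, t) exists, θ(s) = θ(t), and σ∘θ = σ for every σ with σ(s) = σ(t).

PROOF: While the terms differ, the algorithm descends through equal heads to a pair of distinct subterms that do not share a head. These have the same type, and any unifier σ equates them. Hence one is a variable x and the other is a term e not containing x. Since σ(x) = σ(e), we have σ∘{x := e} = σ. The algorithm applies {x := e} to both terms, which σ still unifies, and continues with one variable fewer. It ends with equal terms, and θ is the composition of the bindings. ∎

## Non-deterministic Term-Rewriting Systems

**Definition 4** A *rule* ⟨α, β⟩ is a pair of strings having at least one type in common. A *step* is a pair p = (ω, ⟨α, β⟩). We write $s \Rightarrow_p s'$ if ω ∈ Ω(s) and s′ = s[ω ← e], where s[ω] and e spell the strings σ(α) and σ(β) for some σ.

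A *configuration* is a term of type G⁰, and a *path* is a sequence of steps π = p₁ … pₙ. A *computation along* π is a sequence of configurations

$$s_1 \Rightarrow_{p_1} s_2 \Rightarrow_{p_2} \cdots \Rightarrow_{p_n} s_{n+1}.$$

If there is one, we write $s_1 \Rightarrow_\pi s_{n+1}$ and call π *valid* for s₁. ∎

When α and β have the type of s[ω], unambiguity gives s[ω] = σ(α) and e = σ(β) as trees. Variables of β that do not occur in α may be instantiated arbitrarily.

Since an instance of an instance of a rule is again an instance of that rule, rewriting is *stable*: $s \Rightarrow_\pi s'$ implies $\theta(s) \Rightarrow_\pi \theta(s')$ for every substitution θ.

## The Overlay Operation

One might hope to prove maximality by showing that the computation built by AL-1 subsumes every competing computation. No computation need have this property.

**Example 5** Take a general type G and a special type S, with productions G → a | b | c | S and S → f G | g G besides those for variables. Let π apply ⟨a, y⟩ at ε and then ⟨b, c⟩ at 1·2, where y is a variable. Both

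$$a \Rightarrow fb \Rightarrow fc \qquad\text{and}\qquad a \Rightarrow gb \Rightarrow gc$$

are computations along π from the same configuration. Only a variable subsumes both fb and gb, and a variable has no location 1·2. So no computation along π subsumes both. ∎

We therefore modify the competing computation first. We keep its variables, and where its productions conflict with those of the example, we use the example instead.

**Definition 6** For terms s and t of the same type, the *overlay* s ◁ t is the following term of that type:

$$
s \triangleleft t=\begin{cases}
s & \text{if } s \text{ is a variable},\\
h(s_1\triangleleft t_1,\dots,s_k\triangleleft t_k) & \text{if } s=h(s_1,\dots,s_k) \text{ and } t=h(t_1,\dots,t_k),\\
t & \text{otherwise.}
\end{cases}
$$

A *pruning* of t is a term obtained by replacing zero or more subterms of t by variables of the same types, not necessarily distinct. ∎

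If u is a pruning of t and ω ∈ Ω(u), then ω ∈ Ω(t) and u[ω] is a pruning of t[ω].

**Lemma 7** Let s and t have the same type.

1. s ◁ t is a pruning of t.
2. If s ⊒ t, then s ◁ t = s.
3. Let p = (ω, ⟨α, β⟩), where α and β have the type of t[ω]. If $s \Rightarrow_p s'$ and $t \Rightarrow_p t'$, then $s \triangleleft t \Rightarrow_p s' \triangleleft t'$.

PROOF: Parts 1 and 2 are immediate by induction on s; in part 2 the third clause of the definition never arises. For part 3 we use induction on the length of ω.

If ω = ε, then (s, s′) = (σ(α), σ(β)) and (t, t′) = (ρ(α), ρ(β)) for some σ and ρ. Define a substitution κ by κ(x) = σ(x) ◁ ρ(x). By the second clause, κ(γ) = σ(γ) ◁ ρ(γ) for every term γ. Hence s ◁ t = κ(α) and s′ ◁ t′ = κ(β).

If ω = j·ω′, the step changes neither the head of s nor the head of t. If these two heads differ, the claim is just $t \Rightarrow_p t'$. If they agree, then s ◁ t and s′ ◁ t′ coincide outside child j, and the inductive hypothesis applies to that child. ∎

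## The AL-1 Algorithm

For a non-variable term t, let *Expand*(t) be the result of replacing each topmost proper subterm of general type by a distinct fresh variable of that type. This is the subroutine of [4, Figure 3]. We need one fact about it:

$$\mathit{Expand}(t) \sqsupseteq u \quad\text{for every non-variable pruning } u \text{ of } t. \tag{1}$$

Indeed, u is obtained by cutting t at nodes of general type below the root, and *Expand* cuts at all the topmost such nodes, using distinct variables.

---

**Algorithm 1 (AL-1)**

*Input:* A computation τ₁ ⇒ … ⇒ τₙ₊₁ along a path π with steps (ωᵢ, ⟨αᵢ, βᵢ⟩). The i'th rule has the type of τᵢ[ωᵢ] and is written with fresh variables.

*Output:* A rule $\langle\hat\alpha,\hat\beta\rangle$.

*Procedure:*

1. Set both A and B to the same fresh variable of type G⁰.
2. For i := 1, …, n:
   - 2.1 (*Stretch*) While ωᵢ ∉ Ω(B): let ν be the longest prefix of ωᵢ in Ω(B), let x = B[ν], and apply {x := *Expand*(τᵢ[ν])} to A and B.
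   - 2.2 (*Rewrite*) Let θ = *mgu*(B[ωᵢ], αᵢ). Set A := θ(A) and B := θ(B[ωᵢ ← βᵢ]).
3. Output ⟨A, B⟩.

Figure 1: Laird and Gamble's algorithm.

---

Figure 1 is the algorithm of [4, Figure 4], with the recursion of *Stretch* written as a loop. The proof will show that B[ν] is always a variable, so ν is also the longest prefix of general type, which is how [4] selects it. The net effect of the loop, if it is entered, is to replace one variable of B by a term in fresh variables. In [4] this substitution is called ψᵢ; it is recovered by unifying the new B with the old, and is then applied to A.

The typing of the input rules is implicit in [4], where unification and replacement are defined only for terms of matching type. We make no such assumption about competing computations.

Parts 1 and 2 of the following theorem are Theorem 39 of [4], without the hypothesis that the input is ground.

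**Theorem 8** AL-1 halts, and its output has the following properties.

1. $\hat\alpha \Rightarrow_\pi \hat\beta$ and $(\hat\alpha,\hat\beta) \sqsupseteq (\tau_1,\tau_{n+1})$.
2. $\hat\alpha$ is the most general configuration that subsumes τ₁ and for which π is valid. Thus, up to renaming of variables,
$$\hat\alpha=\bigsqcup\{\,s \mid s\sqsupseteq\tau_1 \text{ and } \pi \text{ is valid for } s\,\}.$$
3. If $s \Rightarrow_\pi s'$ with s ⊒ τ₁ and s′ ⊒ τₙ₊₁, then $(\hat\alpha,\hat\beta) \sqsupseteq (s,s')$.

PROOF: Let s₁ ⇒ … ⇒ sₙ₊₁ be any computation along π (the input is one), and put uᵢ = sᵢ ◁ τᵢ. By Lemma 7, u₁ ⇒ … ⇒ uₙ₊₁ is a computation along π, and each uᵢ is a pruning of τᵢ. We show that the algorithm maintains the following invariant.

> H(i): A rewrites to B along the first i − 1 steps of π, and some substitution σ satisfies σ(A) = u₁ and σ(B) = uᵢ.

H(1) holds after step 1, since A and B are the same variable. By stability, the first half of the invariant survives any substitution applied to both A and B.

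*Step 2.1 halts and preserves H(i).* Suppose that ωᵢ ∉ Ω(B). Since ωᵢ is a location of uᵢ = σ(B), the subterm B[ν] is a variable x, and σ(x) = uᵢ[ν] is not a variable. By (1), σ(x) is an instance of e = *Expand*(τᵢ[ν]). The variables of e are fresh, so we may redefine σ on them to obtain σ(e) = σ(x). Then σ∘{x := e} = σ, and the binding preserves H(i). Now B[ν] is no longer a variable, so a further iteration must select a longer prefix of ωᵢ. Hence the loop halts.

*Step 2.2 turns H(i) into H(i + 1).* The terms B[ωᵢ] and uᵢ[ωᵢ] have the type of τᵢ[ωᵢ], as do αᵢ and βᵢ. The variables of the rule occur in neither A nor B, so we may redefine σ on them to give the instance used in uᵢ ⇒ uᵢ₊₁. Then

$$\sigma(B[\omega_i])=\sigma(\alpha_i) \qquad\text{and}\qquad \sigma(B[\omega_i\leftarrow\beta_i])=u_{i+1}.$$

By Lemma 3, θ exists and σ∘θ = σ, so σ maps the new A and B to u₁ and uᵢ₊₁. Moreover θ(B)[ωᵢ] = θ(αᵢ), so the i'th step of π rewrites θ(B) to the new B.

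The algorithm therefore halts with H(n + 1) true:

$$\hat\alpha\Rightarrow_\pi\hat\beta \qquad\text{and}\qquad (\hat\alpha,\hat\beta)\sqsupseteq(s_1\triangleleft\tau_1,\ s_{n+1}\triangleleft\tau_{n+1}). \tag{2}$$

The algorithm never consults the sᵢ, so the same output satisfies (2) for every computation along π. Now apply Lemma 7(2). Taking sᵢ = τᵢ gives part 1, and in particular $\hat\alpha$ belongs to the set in part 2. Taking any computation with s₁ ⊒ τ₁ gives $\hat\alpha \sqsupseteq s_1$. Thus $\hat\alpha$ is a greatest element of that set, and hence its join. If also sₙ₊₁ ⊒ τₙ₊₁, then (2) gives part 3. ∎

When no rule introduces variables, $\hat\beta$ is the only result of rewriting $\hat\alpha$ along π. Otherwise there may be several, as in Example 5, and part 3 identifies $\hat\beta$ as the most general one that subsumes τₙ₊₁.

**Example 9** [AP] In the computation from the introduction, the rule ⟨((*plus* 0) y), y⟩ is applied to (*succ* ((*plus* 0) 0)) at location 1·3. Step 2.1 turns A and B into (x z), with x and z fresh. Step 2.2 binds z to ((*plus* 0) y), and the output is ⟨(x ((*plus* 0) y)), (x y)⟩. ∎

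## Conclusions

The maximality of AL-1 rests on two facts. First, its output subsumes the endpoints of every computation along π whose configurations are prunings of those in the example. Second, the overlay turns any computation along π into one of this kind, and leaves the first configuration unchanged whenever that configuration subsumes τ₁. Neither fact requires an algorithm for joins, completeness of the subsumption lattice, or a separate optimality theorem for *Stretch*.
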